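# Learning the Equilibrium Mean-Variance Strategy: A Globally Convergent Capped Policy Iteration and the Limits of the Uncapped One

Claude

*Autonomous unpublished manuscript*

We study policy iteration, with exact policy evaluation, for the entropy-regularized equilibrium mean-variance problem for log returns. Dai, Dong, and Jia proved convergence in the Gaussian mean return model from affine initial policies, either locally or under a condition that limits the horizon. We cap the distance between the mean of each updated policy and the growth-optimal portfolio, and let the cap grow slowly. The capped iteration converges from every admissible initial policy, on every finite horizon, in any Brownian market with a square-integrable market price of risk and an integrable log-determinant of volatility. The market may be incomplete and non-Markovian. The limit is the solution of the equilibrium equation with the largest expected log return. In Lipschitz factor models with additive noise, $n$ updates with a suitable cap of order $\sqrt n$ leave an exponentially small error.

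For the uncapped iteration in the Gaussian model with nonzero correlation, we find the sharp parameter threshold for convergence on all horizons from an interval of constant initial slopes. Outside the affine class, that iteration diverges on every horizon from certain arbitrarily small, smooth, bounded perturbations of the equilibrium.

*Key words*: equilibrium mean-variance analysis; reinforcement learning; policy iteration; incomplete market; quadratic BSDE

## 1. Introduction

The mean-variance criterion of Markowitz (1952) is time-inconsistent when it is applied dynamically. An investor who cannot commit therefore looks for an equilibrium among her successive selves (Björk et al. 2017). Dai et al. (2021) construct such an equilibrium for the mean-variance criterion on log returns. Dai, Dong, and Jia (2021), hereafter DDJ, add the entropy regularizer of Wang et al. (2020) and propose to learn the equilibrium by policy iteration.

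Convergence is delicate because an update need not improve the policy. Theorem 2 of DDJ establishes it under three restrictions. The market is the Gaussian mean return model. The mean of the initial policy is affine in the market state. Finally, either the initial policy is close to the equilibrium, or a parameter condition holds that fails on long horizons whenever the stock and the state are correlated. DDJ leave the design of an algorithm for general incomplete markets open.

This paper makes three contributions.

(i) We remove all three restrictions by placing a cap in the update step. The evaluation step is unchanged. Suppose that the market price of risk is square integrable and the log-determinant of the volatility is integrable. Then a single, market-independent sequence of caps gives convergence from every admissible policy on every horizon, with several stocks and path-dependent coefficients (Theorem 2). In Lipschitz factor models with additive noise, matching the cap to the number of updates gives a geometric error bound. The same analysis solves the equilibrium equation without the exponential moment assumed in Theorem 1 of DDJ (Theorem 1).

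(ii) We determine how far the original iteration works in the Gaussian model. Let $\gamma$ be the risk aversion, $\iota$ the speed of mean reversion, $\nu$ the volatility of the state, and $\rho\neq0$ the correlation. The constant initial slopes from which the iteration converges on all horizons form an explicit interval if
$$\gamma^2\rho\nu(\rho\nu+2\iota)\le 8(1+\gamma)^2\iota^2, \tag{1}$$
and a Lebesgue null set otherwise (Theorem 3). Our sufficient condition contains the global part of DDJ's theorem.

(iii) We show that the original iteration must be modified if one wants to leave the affine setting. When $\rho\ne0$, it diverges on every horizon after an explicit, arbitrarily small perturbation of the equilibrium policy or of the Gaussian market (Theorem 4).

### Related Literature

For the pre-committed strategy, Wang and Zhou (2020) obtain convergence through policy improvement, which is unavailable here. The closest general result for equilibria is due to Huang et al. (2026), who prove exponential convergence of policy iteration for a broad class of time-inconsistent problems. They require bounded smooth coefficients, an action set of finite volume, and an uncontrolled diffusion coefficient. Our problem meets none of these requirements, although its objective is more special.

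J. Guo et al. (2025) study policy iteration for a two-agent mean-variance game in the Gaussian model, and X. Guo et al. (2026) develop a policy gradient method for time-inconsistent problems. Wang and Zhang (2026) add a fixed position constraint to DDJ's problem and give a verification theorem and numerical results. Our cap is a device of the algorithm and disappears in the limit.

We use several known techniques for backward stochastic differential equations (BSDEs). Truncation of a quadratic driver is studied by Imkeller and dos Reis (2010), and by Richou (2012), who combines it with growth bounds on the martingale integrand. The weighted-norm contraction is from El Karoui et al. (1997), and the square-root factorial speed of Picard iteration is analyzed by Hutzenthaler et al. (2021). We remove the cap by the stability argument of Kobylanski (2000), localized as in Briand and Hu (2006). What allows us to avoid exponential moments is a two-sided bound specific to this problem (Lemma EC.2). Chassagneux et al. (2021) observe numerically that a Picard scheme for a semilinear equation can fail to converge.

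Section 2 describes the model, and Section 3 constructs the equilibrium. Section 4 states the convergence and divergence results, and Section 5 concludes. The proofs are in the E-Companion.

## 2. Model Setup

### 2.1. Market Environment

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$, and let $B$ consist of its first $\ell\le d$ components. For $z\in\mathbb R^d$, write $z^B$ for the first $\ell$ components. There is a bond with constant rate $r$, and there are $\ell$ stocks with
$$dS^i_t/S^i_t=\mu^i_t\,dt+(\sigma_t\,dB_t)^i .$$
The coefficients are $\mathbb F$-progressive and $\sigma_t$ is invertible. The market price of risk is $\theta=\sigma^{-1}(\mu-r\mathbf 1)$. Let $\mathbb H^2$ be the space of $\mathbb F$-progressive processes with $\|q\|^2:=\mathbb E\int_0^T|q_t|^2dt<\infty$.

**Assumption 1.** *$\theta\in\mathbb H^2$ and $\mathbb E\int_0^T\big|\log|\det\sigma_t|\big|\,dt<\infty$.*

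This assumption is in force throughout. Its first part says that the growth-optimal portfolio has a finite expected log return. Its second part only keeps the entropy reward finite.

The *one-factor model* of DDJ has $\ell=1$, $W=(B,\tilde B)$, and coefficients that are functions of $(t,X_t)$. Here $X$ is a diffusion adapted to the filtration of $B^X=\rho B+\sqrt{1-\rho^2}\tilde B$. The *Gaussian mean return model* is the special case
$$\theta_t=X_t,\qquad dX_t=\iota(\bar X-X_t)\,dt+\nu\,dB^X_t, \tag{2}$$
with constants $\sigma,\iota,\nu>0$, $\bar X$, and $X_0$.

### 2.2. The Exploratory Return Process

A policy $\pi$ is an $\mathbb F$-progressive process of distributions for the portfolio weights. Thus it may depend on the market history but, like the policies in DDJ's two theorems, not on the investor's own wealth. If $\pi_t$ has mean $\bar u_t$ and covariance $\Sigma_t$, set
$$q_t=\theta_t-\sigma_t^\top\bar u_t,\qquad \varsigma_t^2=\operatorname{tr}(\sigma_t\sigma_t^\top\Sigma_t).$$
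We call $q$ the *gap* of the policy. It vanishes for the growth-optimal portfolio. Following DDJ, the exploratory log return satisfies
$$dR^\pi_t=\Big[r+\tfrac12\big(|\theta_t|^2-|q_t|^2-\varsigma_t^2\big)\Big]dt+(\theta_t-q_t)\cdot dB_t+\varsigma_t\,d\bar B_t, \tag{3}$$
where $\bar B$ is a Brownian motion independent of $W$.

### 2.3. Entropy-regularized Mean-Variance Problem

Let $H$ denote differential entropy. Fix $\gamma,\lambda>0$ and put $k=\gamma/(1+\gamma)\in(0,1)$. A policy is *admissible* if $\mathbb E\int_0^T(|q_t|^2+\varsigma_t^2+|H(\pi_t)|)\,dt<\infty$. Its reward is
$$J_t(\pi)=\mathbb E_t\Big[R^\pi_T-R^\pi_t+\lambda\int_t^TH(\pi_s)\,ds\Big]-\frac\gamma2\operatorname{Var}_t[R^\pi_T]\in[-\infty,\infty),$$
where we condition on the history of $(W,\bar B)$ up to $t$.

**Definition 1.** An admissible $\pi^*$ with $\operatorname{Var}[R_T^{\pi^*}]<\infty$ is an *equilibrium* if, for every admissible $\pi$ and almost every $t$,
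$$\mathbb E\big[(J_t(\pi^{t,h})-J_t(\pi^*))^+\big]=o(h)\quad\text{as }h\downarrow0 .$$
Here $\pi^{t,h}$ equals $\pi$ on $[t,t+h]$ and $\pi^*$ elsewhere.

DDJ impose the first-order condition at every $t$. We impose it in mean and at almost every $t$, because our coefficients are only measurable in time.

## 3. Equilibrium Strategy

For $q\in\mathbb H^2$, define $Y[q]$ and, by martingale representation, $Z[q]$ through
$$Y_t[q]=\tfrac12\mathbb E_t\int_t^T(|\theta_s|^2-|q_s|^2)\,ds,\qquad dY[q]=-\tfrac12(|\theta|^2-|q|^2)\,dt+Z[q]\cdot dW .$$

Suppose the expected future log return has martingale integrand $z$. The current self then ranks distributions $v$, with characteristics $(q,\varsigma)$, by
$$\mathcal H_t(v;z)=-\tfrac12(|q|^2+\varsigma^2)-\tfrac\gamma2\big(|\theta_t-q+z^B|^2+\varsigma^2\big)+\lambda H(v). \tag{4}$$
Up to a constant, the terms in $q$ equal $-\frac{1+\gamma}2|q-k(\theta_t+z^B)|^2$. The Gaussian law maximizes entropy for a given covariance, so the best distribution with gap $q$ is
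$$\pi[q]=\mathcal N\Big((\sigma^\top)^{-1}(\theta-q),\ \frac{\lambda}{1+\gamma}(\sigma\sigma^\top)^{-1}\Big).$$
This policy is admissible for $q\in\mathbb H^2$, and its $\varsigma^2=\lambda\ell/(1+\gamma)$ is constant. We are led to the *equilibrium equation*
$$q=\Gamma q:=k\big(\theta+Z^B[q]\big). \tag{5}$$
In the one-factor model, (5) is the BSDE (7) of DDJ up to a deterministic shift of $Y$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Equation (5) has a unique solution $q^*\in\mathbb H^2$ such that $Y[q^*]\ge Y[q]$ for every solution $q\in\mathbb H^2$. Moreover, $Y[q^*]\ge0$.*

*(ii) If $Z[q^*]\in\mathbb H^2$, then $\pi^*=\pi[q^*]$ is an equilibrium. This condition holds automatically in the one-factor model with $\rho\ne0$. It also holds in any market with $\mathbb E\big[(\int_0^T|\theta_t|^2dt)^2\big]<\infty$.*

## 4. Numerical Methods

### 4.1. General Discussions

Given an admissible $\pi^{(0)}$ and caps $L_n\in(0,\infty]$, repeat the following steps for $n\ge1$.

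- **Policy evaluation.** Compute $\mathbb E_t[R_T-R_t]$ under $\pi^{(n-1)}$, and let $Z^{(n-1)}$ be its martingale integrand.
- **Policy update.** Let $\pi^{(n)}_t$ maximize $\mathcal H_t(\,\cdot\,;Z_t^{(n-1)})$ among distributions whose gap satisfies $|q|\le L_n$.

With $L_n\equiv\infty$, this is the iteration in Section 4.1 of DDJ, whose update objective differs from (4) by terms free of $v$. A finite cap says that the mean action may lose at most $L_n^2/2$ in growth rate relative to the best action. It involves only the drift of $R$ as a function of the action, which the original update already uses.

Let $\Pi_L$ be the projection onto the centered ball of radius $L$, and put $\Gamma_L=\Pi_L\circ\Gamma$. Then $\pi^{(n)}=\pi[q^{(n)}]$ with $|q^{(n)}|\le L_n$ for $n\ge1$, and
$$q^{(n)}=\Gamma_{L_n}q^{(n-1)},\qquad n\ge2 .$$
The recursion also holds for $n=1$ if $\pi^{(0)}$ has deterministic $\varsigma$. We measure the error by $\|q^{(n)}-q^*\|$, since the Kullback–Leibler divergence satisfies
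$$\mathbb E\int_0^T\mathrm{KL}\big(\pi^{(n)}_t\,\|\,\pi^*_t\big)\,dt=\frac{1+\gamma}{2\lambda}\|q^{(n)}-q^*\|^2 .$$

### 4.2. Numerical Analysis for General Incomplete Markets

The next assumption is needed only for the geometric rate.

**Assumption 2.** *$\theta_t=\Theta(t,X_t)$, where the finite-dimensional factor solves $dX_t=m(t,X_t)\,dt+\nu\,dW_t$ with a constant matrix $\nu$. The functions $\Theta$ and $m$ are continuous, and Lipschitz in $x$ uniformly in $t$.*

Our main result is as follows.

**Theorem 2.** *Let Assumption 1 hold. Let $T>0$ and the admissible policy $\pi^{(0)}$ be arbitrary.*

*(i) With $L_n=(\log(n+2))^{1/4}$, we have $\|q^{(n)}-q^*\|\to0$, uniformly over $\pi^{(0)}$.*

*(ii) For $L<\infty$, the map $\Gamma_L$ has a unique fixed point $q^L$. With $L_n\equiv L$,*
$$\|q^{(n+1)}-q^L\|\le2L\sqrt T\Big(\frac{eL^2T}{n}\Big)^{n/2},\qquad n\ge1 .$$
*Moreover, $\|q^L-q^*\|\to0$ as $L\to\infty$, and $q^L=q^*$ if $|q^*|\le L$.*

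*(iii) Let Assumption 2 also hold. There are $C,c>0$, independent of $n$ and $\pi^{(0)}$, such that $n+1$ updates with the constant cap $L=\sqrt{n/(e^2T)}$ give*
$$\|q^{(n+1)}-q^*\|\le Ce^{-cn}.$$

Neither choice of cap depends on the market parameters. Part (iii) covers the Gaussian model with all parameter values. It also covers nonlinear multi-factor models with unbounded $\theta$ and no mean reversion.

### 4.3. Numerical Analysis for the Gaussian Mean Return Model

We now turn to the uncapped iteration in model (2). Put $\beta=\rho\nu$ and assume $\beta\ne0$. DDJ start from a policy with constant variance and gap
$$q^{(0)}_t=k\big[X_t+\beta\big(a_2^{(0)}(t)X_t+a_1^{(0)}(t)\big)\big].$$
We take $a_1^{(0)},a_2^{(0)}$ continuous and call $a_2^{(0)}$ the initial slope. This form is preserved by the iteration. With $G(a)=1-k^2(1+\beta a)^2$, matching the coefficients of $X^2$ and $X$ gives
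$$\begin{aligned}
\dot a_2^{(n)}&=2\iota a_2^{(n)}-G(a_2^{(n-1)}), & a_2^{(n)}(T)&=0,\\
\dot a_1^{(n)}&=\iota a_1^{(n)}-\iota\bar Xa_2^{(n)}+k^2\beta\big(1+\beta a_2^{(n-1)}\big)a_1^{(n-1)}, & a_1^{(n)}(T)&=0 .
\end{aligned}\tag{6}$$
This is (19) of DDJ, with the factor $\bar X$ restored. Proposition 1 of DDJ gives a continuous fixed point $(a_1^*,a_2^*)$ for every $T$. By Lemma EC.3 below, its gap is $q^*$.

For $\eta>0$, define
$$\kappa(\eta)=\sqrt{(1-k^2)\eta^2+k^2(\eta+\beta)^2},\qquad I(\eta)=\big\{a:\ k^2|\beta|\,|1+\beta a|\le\eta+\kappa(\eta)\big\}.$$
The interval $I(\eta)$ contains $0$, the slope of the myopic policy, because $k^2|\beta|\le\eta+k|\eta+\beta|$. Condition (1) is equivalent to $\kappa(\iota)\le3\iota$.

**Theorem 3.** *Consider (6) with $\rho\neq0$.*

*(i) Suppose that some $\eta\in(0,\iota/(1-e^{-2\iota T})]$ satisfies $\kappa(\eta)\le3\eta$, and that $a_2^{(0)}$ takes values in $I(\eta)$. Then, for some $K$ and all $n\ge1$,*
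$$\sup_{t\le T}\big(|a_1^{(n)}-a_1^*|+|a_2^{(n)}-a_2^*|\big)(t)\le K^n/n! .$$
*In particular, under (1) this holds for every $T$ and every $a_2^{(0)}$ with values in $I(\iota)$.*

*(ii) Let $a_2^{(0)}\equiv a$ be constant. If (1) holds, suppose $a\notin I(\iota)$. If (1) fails, suppose $a$ lies outside a certain closed Lebesgue null set, which depends only on $(\gamma,\iota,\beta)$. Then there are $T_0,c>0$ such that, whenever $T\ge T_0$,*
$$a_2^{(n)}(t)\le-\exp(c\,2^n)\qquad\text{for all }t\le T-T_0\text{ and all large }n .$$

Part (i) with $\eta=1/(2T)$ contains Theorem 2(iii) of DDJ, whose hypothesis fails for all large $T$ (see Remark EC.1). Condition (1) holds for every $\gamma$ if $-4\iota\le\rho\nu\le2\iota$. DDJ's experiments use $\gamma=2$, $\iota=0.27$, $\nu=0.065$, and $\rho=-0.93$. For these values, the iteration converges on every horizon from every initial slope with values in $[-300,333]$.

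This stability depends on the policy and the market being exactly affine.

**Theorem 4.** *Let $X$ be as in (2), with $\rho\ne0$ and constant $\sigma$. Let $T>0$ and $\varepsilon\ne0$ be arbitrary, and put $\xi_t=e^{\iota t}(X_t-\bar X)$. Start the uncapped iteration from $\pi[q^{(0)}]$ in either of the following cases:*

*(a) $\theta=X$ and $q^{(0)}=q^*+\varepsilon\cos\xi$;*

*(b) $\theta=X+\varepsilon\cos\xi$ and $q^{(0)}=k\theta$, which is the myopic policy.*

*Then every iterate is admissible, but*
$$\limsup_{n\to\infty}2^{-n}\log\|q^{(n)}\|=\infty .$$
*In particular, $\liminf_n\mathbb E[R_T^{\pi^{(n)}}]=-\infty$.*

Case (a) shows that DDJ's local convergence does not extend to general smooth feedback policies, however short the horizon. Both markets satisfy Assumption 2, so the capped iteration converges in them with the geometric bound of Theorem 2(iii).

## 5. Conclusions

Under Assumption 1, a cap on the update makes equilibrium policy iteration globally convergent in general Brownian markets. Without the cap, convergence on all horizons in the affine Gaussian setting is governed by (1), and small non-affine perturbations can destroy it on any horizon. Like DDJ's theorem, our results assume exact policy evaluation. We have not analyzed sampling or discretization errors, nor the exceptional null set in Theorem 3(ii).

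# E-Companion

## EC.1. The Capped Equilibrium Equation

The positive constants $C,c$ may change from line to line. For $q,q'\in\mathbb H^2$, the differences $D=Y[q']-Y[q]$ and $\zeta=Z[q']-Z[q]$ satisfy
$$dD=-\tfrac12(|q|^2-|q'|^2)\,dt+\zeta\cdot dW,\qquad D_T=0,\qquad \Gamma q'-\Gamma q=k\zeta^B. \tag{EC.1}$$
If $q'\to q$ in $\mathbb H^2$, the terminal value of the martingale $\int\zeta\cdot dW$ tends to $0$ in $L^1$. By Doob's inequality, its supremum tends to $0$ in probability. Hence so do $\sup_t|D_t|$ and $\int_0^T|\zeta|^2dt$.

Put $\Xi_t=1+\sup_{s\le t}|W_s|$. Let $\alpha$ be progressive and $\mathbb R^\ell$-valued, with $|\alpha_t|\le K\Xi_t$. By Beneš's criterion (Karatzas and Shreve 1991, Corollary 3.5.16), the stochastic exponential of $\int\alpha\cdot dB$ is a martingale. It defines an equivalent probability $\mathbb P^\alpha$ under which $W^\alpha=W-\int(\alpha,0)\,dt$ is a Brownian motion. We write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$.

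**Lemma EC.1.** *For $b>0$, let $\|q\|_b^2=\mathbb E\int_0^Te^{bt}|q_t|^2dt$. If $|q|,|q'|\le L$, then*
$$\|\Gamma_Lq-\Gamma_Lq'\|_b\le Lb^{-1/2}\|q-q'\|_b .$$
*Hence $\Gamma_L$ has a unique fixed point $q^L$.*

*Proof.* In (EC.1), $D$ is bounded, and $f=\frac12(|q|^2-|q'|^2)$ satisfies $|f|\le L|q-q'|$. Itô's formula for $e^{bt}D_t^2$ gives
$$b\|D\|_b^2+\|\zeta\|_b^2\le2\|D\|_b\|f\|_b\le b\|D\|_b^2+b^{-1}\|f\|_b^2 .$$
The estimate follows because $\Pi_L$ is 1-Lipschitz and $k<1$. For $b>L^2$, the map $\Gamma_L$ is a contraction of the closed set $\{q:|q|\le L\}$. $\square$

Write $Y^L=Y[q^L]$, $Z^L=Z[q^L]$, and $\bar Y=Y[0]$. Since $k<1$, the cost
$$\mathcal C(\theta,\alpha)=\tfrac12|\theta+\alpha|^2+\tfrac12(k^{-2}-1)|\alpha|^2$$
is nonnegative. For $z\in\mathbb R^\ell$,
$$\mathcal C(\theta,\alpha)+\alpha\cdot z=\tfrac12|\theta|^2+\alpha\cdot(\theta+z)+\frac{|\alpha|^2}{2k^2}\ \ge\ \tfrac12|\theta|^2-\tfrac12k^2|\theta+z|^2. \tag{EC.2}$$

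**Lemma EC.2.** *(a) With $\alpha=-kq^L$,*
$$0\le\mathbb E_t^\alpha\int_t^T\mathcal C(\theta_s,\alpha_s)\,ds\le Y^L_t\le\bar Y_t .$$

*(b) If $L<L'\le\infty$ and $q\in\mathbb H^2$ is a fixed point of $\Gamma_{L'}$, then $Y[q]\le Y^L$.*

*Proof.* (a) The bound $Y^L\le\bar Y$ is immediate. As $q^L$ is the projection of $\Gamma q^L$ onto a centered ball, $q^L\cdot\Gamma q^L\ge|q^L|^2$. The equality in (EC.2) therefore gives
$$\mathcal C(\theta,\alpha)+\alpha\cdot Z^{L,B}=\tfrac12|\theta|^2-q^L\cdot\Gamma q^L+\tfrac12|q^L|^2\le\tfrac12(|\theta|^2-|q^L|^2).$$
Thus $Y^L+\int_0^\cdot\mathcal C(\theta,\alpha)\,ds$ is a local $\mathbb P^\alpha$-supermartingale. It is bounded below by $-L^2T/2$, so it is a supermartingale. Now use $Y_T^L=0$.

(b) Take $q'=q^L$ in (EC.1), so that $D\ge-L^2T/2$. We have $|q|\ge|\Gamma_Lq|$ and $|\Gamma_Lq-q^L|\le|\zeta^B|$. Hence $\frac12(|q|^2-|q^L|^2)\ge-L|\zeta^B|$. For $\alpha=-L\operatorname{sgn}\zeta^B$, the process $D$ is a local $\mathbb P^\alpha$-supermartingale that is bounded below. Since $D_T=0$, we get $D\ge0$. $\square$

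**Lemma EC.3.** *If $q$ solves (5) and $|q_t|\le K\Xi_t$ for some $K>0$, then $\|q^L-q\|\le Ce^{-cL^2}$ for all $L>0$.*

*Proof.* Take $q'=q^L$ in (EC.1). By Lemma EC.2(b),
$$0\le D_t\le\tfrac12\mathbb E_t\int_t^T|q_s|^2ds\le C\Xi_t^2 .$$
At each point, either $q^L=q+k\zeta^B$ or $|q^L|=L$. In both cases,
$$\tfrac12(|q|^2-|q^L|^2)\le|q||\zeta^B|+\tfrac12|q|^2\mathbf 1_{\{|q|>L\}} .$$
With $\alpha=|q|\operatorname{sgn}\zeta^B$, the process $D+\frac12\int_0^\cdot|q|^2\mathbf 1_{\{|q|>L\}}ds$ is therefore a local $\mathbb P^\alpha$-submartingale.

Gronwall's inequality gives
$$\Xi_T\le e^{KT}(\Xi_t+U_t),\qquad U_t=\sup_{t\le s\le T}|W_s^\alpha-W_t^\alpha| .$$
Under $\mathbb P^\alpha$, the variable $U_t$ is independent of $\mathcal F_t$ and has Gaussian tails, uniformly in $L$ and $t$. In particular $\Xi_T^2$ is $\mathbb P^\alpha$-integrable, so the local submartingale is a true one. Hence
$$D_t\le C\,\mathbb E_t^\alpha\big[\Xi_T^2\mathbf 1_{\{K\Xi_T>L\}}\big].$$
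Let $\delta=e^{-KT}/(2K)$. If $\Xi_t\le\delta L$ and $K\Xi_T>L$, then $U_t>\delta L$ and $\Xi_T\le2e^{KT}U_t$. It follows that
$$D_t\le Ce^{-cL^2}+C\Xi_t^2\mathbf 1_{\{\Xi_t>\delta L\}} .$$

Itô's formula for $D^2$ under $\mathbb P$ now yields $\|\zeta\|^2\le\mathbb E\int_0^TD|q|^2dt\le Ce^{-cL^2}$. Finally, $|q^L-q|\le|\zeta|+|q|\mathbf 1_{\{|q|>L\}}$, and the last term has norm at most $Ce^{-cL^2}$. $\square$

## EC.2. Proof of Statements

### EC.2.1. Proof of Theorem 1

*Part (i).* We prove in addition that $q^L\to q^*$ in $\mathbb H^2$. Take any sequence $L\uparrow\infty$. By Lemma EC.2, $Y^L$ decreases to a process $Y^*\ge0$. Since $Y^L\ge0$, every stopping time $\tau\le T$ satisfies
$$\mathbb E\int_\tau^T|q^L|^2dt\le\mathbb E\int_\tau^T|\theta|^2dt. \tag{EC.3}$$

For integers $j>\bar Y_0$, let $\tau_j=\inf\{t:\bar Y_t\ge j\}\wedge T$. Almost surely, $\tau_j=T$ for large $j$. On $[0,\tau_j]$ we have $0\le Y^L\le j$, so Itô's formula for $(Y^L)^2$ gives
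$$\mathbb E\int_0^{\tau_j}|Z^L|^2dt\le j^2+j\|\theta\|^2 .$$
Along a diagonal subsequence, there is a process $Z$ such that $Z^L\mathbf 1_{[0,\tau_j]}\to Z\mathbf 1_{[0,\tau_j]}$ weakly in $\mathbb H^2$ for every $j$.

We make this convergence strong by Kobylanski's argument. Fix $\tau=\tau_j$ and $L'>L$. Let $D=Y^L-Y^{L'}$, which lies in $[0,j]$ on $[0,\tau]$. With $g=|\theta+Z^B|^2$,
$$\tfrac12(|q^{L'}|^2-|q^L|^2)\le\tfrac12|\theta+Z^{L',B}|^2\le\tfrac32\big(|Z^{L'}-Z^L|^2+|Z^L-Z|^2+g\big).$$
Let $\psi(x)=(e^{6x}-1-6x)/36$, so that $\psi''=1+6\psi'$ and $\psi,\psi'\ge0$ on $[0,\infty)$. Itô's formula for $\psi(D)$ gives
$$\mathbb E\int_0^\tau\big(\tfrac12+\tfrac32\psi'(D)\big)|Z^{L'}-Z^L|^2dt\le\mathbb E\psi(D_\tau)+\tfrac32\mathbb E\int_0^\tau\psi'(D)\big(|Z^L-Z|^2+g\big)dt .$$
Let $L'\to\infty$. The weights converge boundedly, so weak lower semicontinuity applies on the left. Cancelling the common term, we obtain
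$$\tfrac12\mathbb E\int_0^\tau|Z^L-Z|^2dt\le\mathbb E\psi(Y^L_\tau-Y^*_\tau)+\tfrac32\mathbb E\int_0^\tau\psi'(Y^L-Y^*)\,g\,dt .$$
The right side tends to $0$ as $L\to\infty$, by dominated convergence.

Thus $q^L\to q^*:=k(\theta+Z^B)$ in mean square on each $[0,\tau_j]$. By (EC.3) and Fatou's lemma, the convergence holds in $\mathbb H^2$. The continuity noted after (EC.1) gives $Y[q^*]=Y^*$ and $Z[q^*]=Z$, so $q^*$ solves (5).

Lemma EC.2(b) with $L'=\infty$ gives $Y[q]\le Y^*$ for every solution $q\in\mathbb H^2$. Two solutions with the same $Y$ have the same $Z$, so they coincide by (5). This proves uniqueness. It also shows that the limit does not depend on the subsequence, so the whole family $q^L$ converges.

*Part (ii), integrability.* Write $Z^*=Z[q^*]$. In the one-factor model, $\Gamma_L$ preserves adaptedness to the filtration of $B^X$. Hence $q^L$ and $q^*$ are adapted to it, and $Z^*\cdot dW=z\,dB^X$ for a scalar process $z$. By (5), $\rho z=q^*/k-\theta\in\mathbb H^2$. So $Z^*\in\mathbb H^2$ if $\rho\ne0$.

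Now suppose instead that $\int_0^T|\theta|^2dt\in L^2$. Then $\sup_t\bar Y_t\in L^2$ by Doob's inequality. Since $Y^L\ge0$, the bounded variable $A=\int_0^T|q^L|^2dt$ satisfies
$$\mathbb EA^2=2\,\mathbb E\int_0^T|q^L_t|^2\,\mathbb E_t\Big[\int_t^T|q_s^L|^2ds\Big]dt\le4\,\mathbb E\big[A\sup_t\bar Y_t\big].$$
Hence $\mathbb EA^2\le16\,\mathbb E\sup_t\bar Y_t^2$. By Fatou's lemma, $\int_0^T|q^*|^2dt\in L^2$, and therefore $Z^*\in\mathbb H^2$.

*Part (ii), verification.* For an admissible $\pi$, consider the square-integrable martingale
$$M^\pi=\int(\theta-q)\cdot dB+\int Z^*\cdot dW+\int\varsigma\,d\bar B,\qquad d\langle M^\pi\rangle=v^\pi dt .$$
Write $M^*,v^*$ when $\pi=\pi^*$. Let $f$ be the drift of $R^\pi$ minus that of $R^{\pi^*}$. By (4) and (5),
$$f+\lambda\big(H(\pi)-H(\pi^*)\big)-\tfrac\gamma2(v^\pi-v^*)=\mathcal H(\pi;Z^*)-\mathcal H(\pi^*;Z^*)\le0. \tag{EC.4}$$

The log return of $\pi^*$ over $[t,T]$ is $y_t+M_T^*-M_t^*$, where $y_t$ is $Y_t^*$ plus a deterministic term. Taking $t=0$ shows that $\operatorname{Var}[R_T^{\pi^*}]<\infty$. The log return of $\pi^{t,h}$ over $[t,T]$ is
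$$y_t+F+N_{t+h}+(M^*_T-M^*_{t+h}),\qquad F=\int_t^{t+h}f\,ds,\quad N_s=M^\pi_s-M^\pi_t .$$
Its conditional variance is $\operatorname{Var}_t[F+N_{t+h}]+\mathbb E_t\int_{t+h}^Tv^*ds$, which may be infinite.

Let $\tau=\inf\{s\ge t:|N_s|=h^{1/4}\}\wedge(t+h)$. Since $N_\tau$ is bounded and conditionally centered,
$$\operatorname{Var}_t[F+N_{t+h}]\ge2\,\mathbb E_t[(F+N_{t+h})N_\tau]-\mathbb E_tN_\tau^2\ge\mathbb E_t\int_t^\tau v^\pi ds-2h^{1/4}\mathbb E_t|F| .$$
Together with (EC.4), this gives
$$J_t(\pi^{t,h})-J_t(\pi^*)\le\frac\gamma2\,\mathbb E_t\Big[\mathbf 1_{\{\tau<t+h\}}\int_t^{t+h}v^\pi ds\Big]+\gamma h^{1/4}\mathbb E_t|F| .$$
Almost every $t$ is a Lebesgue point of the $L^1(\mathbb P)$-valued maps $s\mapsto f_s$ and $s\mapsto v_s^\pi$. At such a point, $\mathbb E|F|=O(h)$ and $h^{-1}\int_t^{t+h}v^\pi ds$ converges in $L^1$. Also $\mathbb P(\tau<t+h)\le h^{-1/2}\mathbb EN_\tau^2=O(h^{1/2})$. The right side is nonnegative and therefore has expectation $o(h)$. $\square$

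### EC.2.2. Proof of Theorem 2

*Part (ii).* Since $|q^{(1)}-q^L|\le2L$, Lemma EC.1 gives
$$\|q^{(n+1)}-q^L\|\le(L^2/b)^{n/2}\,2L\sqrt T\,e^{bT/2}.$$
Choose $b=n/T$. The convergence $q^L\to q^*$ was proved in EC.2.1. If $|q^*|\le L$, then $q^*$ is a fixed point of $\Gamma_L$, so it equals $q^L$.

*Part (i).* Fix $N\ge2$, and put $L=L_N$ and $b=4L^2$. For $2\le n\le N$ we have $|\Pi_{L_n}y-\Pi_Ly|\le L-L_n$ for all $y$. Lemma EC.1 then gives
$$\|q^{(n)}-q^L\|_b\le\tfrac12\|q^{(n-1)}-q^L\|_b+(L-L_n)\sqrt T\,e^{2L^2T}.$$
By the mean value theorem, $L_N-L_{N-j}\le j/(2N)$ for $j\le N/2$. Applying the recursion over the last $\lfloor N/2\rfloor$ steps, we get
$$\|q^{(N)}-q^{L_N}\|\le\sqrt T\,e^{2T\sqrt{\log(N+2)}}\Big(2L_N2^{-\lfloor N/2\rfloor}+\frac1N\Big).$$
This bound is independent of $\pi^{(0)}$ and tends to $0$. Since $q^{L_N}\to q^*$, the claim follows.

*Part (iii).* For the stated cap, the bound in (ii) equals $2e^{-1}\sqrt n\,e^{-n/2}$. By Lemma EC.3, it remains to show that $|q_t^*|\le K\Xi_t$. Gronwall's inequality gives $|X_t|\le C\Xi_t$, so it suffices to prove
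$$|Z_t^*|^2\le C(1+|X_t|^2). \tag{EC.5}$$
We use a control representation and compare two initial states under the same control. This is a standard method (Fleming and Soner 2006).

First, we claim that
$$Y_t^*=\operatorname*{ess\,inf}_{\alpha\text{ bounded}}\ \mathbb E_t^\alpha\int_t^T\mathcal C(\theta_s,\alpha_s)\,ds. \tag{EC.6}$$
The inequality "$\ge$" follows from Lemma EC.2(a) as $L\to\infty$. Conversely, (EC.2) shows that $Y^*+\int_0^\cdot\mathcal C(\theta,\alpha)\,ds$ is a nonnegative local $\mathbb P^\alpha$-submartingale for bounded $\alpha$. It is dominated by $\sup_t\bar Y_t+\int_0^T\mathcal C(\theta,\alpha)\,ds$, which lies in $L^2(\mathbb P)\subset L^1(\mathbb P^\alpha)$. So it is a submartingale, and "$\le$" follows.

Next, let $X^{t,x}$ be the factor restarted at $(t,x)$. Let $y(t,x)$ be the initial value of $Y^*$ in the restarted market on $[t,T]$. The pair $(Y^L,Z^L)$ solves a Markovian BSDE whose driver is Lipschitz in $z$ and has polynomial growth in $x$. For such an equation, $Y_t^L$ is the value of the restarted equation evaluated at $x=X_t$ (El Karoui et al. 1997, Theorem 4.1). Letting $L\to\infty$ gives $Y_t^*=y(t,X_t)$.

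The noise is additive, so $|X_s^{t,x}-X_s^{t,x'}|\le C|x-x'|$ pathwise. The function $\sqrt{\mathcal C}$ is a Euclidean norm of $(\theta,\alpha)$, and $\mathbb P^\alpha$ does not depend on $x$. Applying (EC.6) in the restarted markets, the triangle inequality gives
$$\big|\sqrt{y(t,x)}-\sqrt{y(t,x')}\big|\le C|x-x'| .$$
Taking $\alpha=0$ gives $y(t,x)\le C(1+|x|^2)$. Hence $|y(t,x)-y(t,x')|\le C(1+|x|+|x'|)|x-x'|$. For $s<u$, it follows that
$$\operatorname{Var}_s[Y_u^*]\le\mathbb E_s|y(u,X_u)-y(u,X_s)|^2\le C(1+|X_s|^2)(u-s).$$

Put $F_{s,u}=\frac12\int_s^u(|\theta|^2-|q^*|^2)\,dt$. Since $\int_s^uZ^*\cdot dW=Y_u^*-Y_s^*+F_{s,u}$,
$$\mathbb E_s\int_s^u|Z^*|^2dt\le C(1+|X_s|^2)(u-s)+2\,\mathbb E_sF_{s,u}^2 .$$
Sum this over a partition of $[t_1,t_2]$, condition at $t_1$, and let the mesh tend to $0$. The sum of the $F_{s,u}^2$ tends to $0$ in $L^1$ by dominated convergence, because $\int_0^T(|\theta|^2+|q^*|^2)\,dt\in L^2$ by EC.2.1. We conclude that
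$$\int_0^\cdot\big(C(1+|X_t|^2)-|Z_t^*|^2\big)dt$$
is a submartingale. A continuous submartingale of finite variation is nondecreasing, which proves (EC.5). $\square$

### EC.2.3. Proof of Theorem 3

*A quadratic map.* Fix $\eta>0$, and put
$$w(a)=-\frac{k^2\beta(1+\beta a)}{2\eta},\qquad p=\frac{\eta+\kappa(\eta)}{2\eta}>\frac12,\qquad Q(w)=w^2+p-p^2 .$$
Using $\kappa(\eta)^2=\eta^2+k^2\beta(\beta+2\eta)$, one checks that
$$w\big(G(a)/(2\eta)\big)=Q(w(a)),\qquad w(I(\eta))=[-p,p].$$
Also, $\kappa(\eta)\le3\eta$ is equivalent to $p\le2$.

The larger fixed point of $Q$ is $p$, so an orbit that leaves $[-p,p]$ tends to $+\infty$. Let $\mathcal B\subset[-p,p]$ be the closed set of points with bounded orbit. If $p\le2$, then $Q([-p,p])=[p-p^2,p]\subset[-p,p]$, and so $\mathcal B=[-p,p]$.

If $p>2$, then $\mathcal B$ is a null set. This is classical (Henry 1973), and we include a short proof. For $|w|\le p$,
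$$p^2-Q(w)^2=(p^2-w^2)(w^2+2p-p^2)\le\frac2p\,w^2(p^2-w^2).$$
So each of the two monotone branches of $Q$ on $Q^{-1}([-p,p])$ expands the finite measure $\omega(dw)=(p^2-w^2)^{-1/2}dw$ by a factor of at least $\sqrt{2p}>2$. Since $Q(\mathcal B)\subset\mathcal B$, we get $\omega(\mathcal B)\le(2/\sqrt{2p})\,\omega(\mathcal B)$. Hence $\omega(\mathcal B)=0$.

*Part (i).* By (6),
$$a_2^{(n)}(t)=\int_t^T2\eta e^{-2\iota(s-t)}\,\frac{G(a_2^{(n-1)}(s))}{2\eta}\,ds .$$
The kernel has mass at most $\eta(1-e^{-2\iota T})/\iota\le1$. The interval $I(\eta)$ contains $0$ and is invariant under $G/(2\eta)$. By induction, every $a_2^{(n)}$ takes values in $I(\eta)$.

Let $\delta_i^n=a_i^{(n)}-a_i^*$. We have
$$(1+\beta a_2^{(n-1)})a_1^{(n-1)}-(1+\beta a_2^*)a_1^*=(1+\beta a_2^{(n-1)})\delta_1^{n-1}+\beta a_1^*\delta_2^{n-1}.$$
Since the $a_2^{(n)}$ are uniformly bounded, (6) yields
$$|\delta_2^n(t)|\le C\int_t^T|\delta_2^{n-1}|\,ds,\qquad|\delta_1^n(t)|\le C\int_t^T\big(|\delta_2^n|+|\delta_2^{n-1}|+|\delta_1^{n-1}|\big)ds .$$
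Thus $E_n=|\delta_1^n|+|\delta_2^n|$ satisfies $E_n(t)\le C\int_t^TE_{n-1}\,ds$. Iterating gives $E_n\le(CT)^n\sup E_0/n!$.

*Part (ii).* Take $\eta=\iota$. When (1) fails, the exceptional set is $w^{-1}(\mathcal B)$. In both cases, the hypothesis says that $Q^n(w(a))\to+\infty$.

The functions $w_n(s)=w\big(a_2^{(n)}(T-s/(2\iota))\big)$ satisfy $w_0\equiv w(a)$ and
$$w_{n+1}(s)=e^{-s}w(0)+\int_0^se^{-(s-u)}Q(w_n(u))\,du .$$
This recursion does not involve $T$, so we consider it on $[0,\infty)$. By induction, $w_n(s)\to Q^n(w(a))$ as $s\to\infty$. With $K=|w(0)|+|p-p^2|$, we also have
$$w_{n+1}(s)\ge\int_0^se^{-(s-u)}w_n(u)^2du-K .$$

Put $M_j=2^{j+3}(K+2)^{2^j}$. Choose $N$ and $s_0$ such that $w_N\ge M_0$ on $[s_0,\infty)$, and let $s_{j+1}=s_j+2^{-j}$. If $w_{N+j}\ge M_j$ on $[s_j,\infty)$, then on $[s_{j+1},\infty)$,
$$w_{N+j+1}\ge(1-e^{-2^{-j}})M_j^2-K\ge2^{-j-1}M_j^2-K=2M_{j+1}-K\ge M_{j+1}.$$
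So $w_{N+j}\ge M_j$ on $[s_0+2,\infty)$ for all $j$. The map $a\mapsto w(a)$ is affine and decreasing, and the claim follows with $T_0=(s_0+2)/(2\iota)$. $\square$

**Remark EC.1.** Theorem 2(iii) of DDJ assumes that some $M\ge0$ satisfies $M\ge-TG(-M)$ and $M\ge-TG(T)$, and that $a_2^{(0)}$ takes values in $[-M,T]$. Since $G$ is concave and $G\le1$, the map $TG$ then sends $[-M,T]$ into itself. Take $\eta=1/(2T)\le\iota/(1-e^{-2\iota T})$. Then $w([-M,T])\subset\mathcal B$, so $\mathcal B$ is not null. Hence $p\le2$ and $[-M,T]\subset I(\eta)$, and Theorem 3(i) applies.

For $T\ge1$, the first inequality bounds $M$ independently of $T$. The second forces $M\to\infty$ as $T\to\infty$. So DDJ's hypothesis fails for all large $T$.

### EC.2.4. Proof of Theorem 4

We show that the second iterate has heavy tails, and that such tails force the stated growth of $\|q^{(n)}\|$.

*Step 1: the first two iterates.* The process $\xi$ is a Gaussian martingale with $d\xi_t=\nu e^{\iota t}dB_t^X$. We regard $\theta$ and $q^{(n)}$ as functions of $(t,x)=(t,\xi_t)$. By the Markov property and Itô's formula,
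$$q^{(n+1)}=k\theta+\tfrac k2\,\mathcal K\big(\theta^2-(q^{(n)})^2\big),\qquad\mathcal KF(t,x)=\beta e^{\iota t}\,\partial_x\int_t^T\mathbb EF(s,x+\xi_s-\xi_t)\,ds .$$

Let $\mathcal P_j$ consist of the finite sums of terms $f(t)x^ie^{\mathrm ilx}$, with $0\le i\le j$, $l\in\mathbb Z$, and $f$ continuous. Then $\mathcal K$ maps $\mathcal P_j$ into itself. Modulo $\mathcal P_{j-1}$,
$$\mathcal K\big(fx^je^{\mathrm ilx}\big)\equiv\mathrm il\,(\mathcal K_lf)\,x^je^{\mathrm ilx},\qquad\mathcal K_lf(t)=\beta e^{\iota t}\int_t^Te^{-l^2\operatorname{Var}(\xi_s-\xi_t)/2}f(s)\,ds .$$
By induction, each iterate lies in some $\mathcal P_j$, so it is admissible.

Call a real continuous function *signed* if it has no zero in some interval $(T-\delta,T)$. Products of signed functions are signed. Since $\beta\ne0$, the operator $\mathcal K_1$ preserves this property.

Modulo $\mathcal P_0$, the function $\theta^2-(q^{(0)})^2$ is a quadratic polynomial in $x$ plus $f_0(t)\,x\cos x$. Here $f_0=-2\varepsilon k(1+\beta a_2^*)e^{-\iota t}$ in case (a), and $f_0=2\varepsilon(1-k^2)e^{-\iota t}$ in case (b). In both cases $f_0(T)\ne0$. It follows that
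$$q^{(1)}\equiv x\big(A(t)+f_1(t)\sin x\big)\pmod{\mathcal P_0},\qquad A(T)=ke^{-\iota T},\quad f_1=-\tfrac k2\mathcal K_1f_0 .$$
Applying the recursion once more gives
$$q^{(2)}\equiv x^2\big(f_2(t)\cos x+f_3(t)\sin2x\big)\pmod{\mathcal P_1},\qquad f_2=-k\,\mathcal K_1(Af_1),$$
where $f_3$ is continuous and $f_2$ is signed.

Consequently, there are $0<t_1<t_2<T$ and $\delta>0$ such that, for all large integers $j$,
$$|q^{(2)}(t,x)|\ge\delta j^2\qquad\text{whenever }t\in[t_1,t_2]\text{ and }|x-2\pi j|\le\delta .$$
The events $\{|\xi_{t_1}-2\pi j|\le\delta/2\}$ and $\{\sup_{[t_1,t_2]}|\xi-\xi_{t_1}|\le\delta/2\}$ are independent. Their intersection has probability at least $e^{-Cj^2}$.

For $p\ge2$, define
$$m_n(p)=p^{-1/2}\Big\|\Big(\int_0^T(q_t^{(n)})^2dt\Big)^{1/2}\Big\|_{L^p}<\infty .$$
We have shown that $m_2(p)\ge c\,p^{-1/2}j^2e^{-Cj^2/p}$ for large $j$. Taking $j=\lfloor\sqrt p\rfloor$ gives
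$$m_2(p)\to\infty\qquad\text{as }p\to\infty. \tag{EC.7}$$

*Step 2: a moment inequality.* Let $\Phi_n=\int_0^T(\theta^2-(q^{(n)})^2)\,dt$. All processes here are adapted to the filtration of $B^X$, so the update can be written as
$$\int_0^T(q^{(n+1)}-k\theta)\,dB^X=\frac{k\rho}2\big(\Phi_n-\mathbb E\Phi_n\big).$$
For a continuous martingale $M$ with $M_0=0$ and $p\ge2$, we have $\|M_T\|_{L^p}\le2\sqrt p\,\|\langle M\rangle_T^{1/2}\|_{L^p}$ (Carlen and Krée 1991). Gaussian moment bounds give $\|\int_0^T\theta^2dt\|_{L^p}\le Cp$. Therefore
$$2p\,m_n(2p)^2=\Big\|\int_0^T(q^{(n)})^2dt\Big\|_{L^p}\le Cp+|\mathbb E\Phi_n|+Cp\big(m_{n+1}(p)+1\big).$$
Since $|\mathbb E\Phi_n|\le\|\theta\|^2+2m_n(2)^2$, there is a constant $C_0$, independent of $n$ and $p\ge2$, such that
$$m_n(2p)^2\le C_0\big(m_{n+1}(p)+m_n(2)^2+1\big). \tag{EC.8}$$

*Step 3: conclusion.* Suppose that the limit superior in the theorem is not $+\infty$. Then there is $\Lambda\ge1$ with $m_n(2)\le\Lambda^{2^n}$ for all $n$. Choose $K\ge1$ with $C_0(K+2)\le K^2$. By (EC.8) and induction on $j$, simultaneously for all $n$,
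$$m_n(2^j)\le K\Lambda^{2^n},\qquad j\ge1 .$$
For $n=2$, this contradicts (EC.7). The last assertion follows from (3), because $\mathbb E[R_T^{\pi^{(n)}}]$ equals a constant minus $\frac12\|q^{(n)}\|^2$. $\square$
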